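# Test-time collective prediction with correlated and overfitted agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents have each fitted a model to their own data and want to combine their predictions near a test point, with no labeled data set aside for the purpose. Mendler-Dünner, Guo, Bates and Jordan showed that a DeGroot consensus converges to inverse-MSE weights, and that these weights are optimal for unbiased agents with uncorrelated residuals. We remove both conditions by means of new trust scores, in which each pair of models is compared by the remaining agents. Under the original large-sample assumptions, the resulting consensus converges to the best weighted average. In finite samples, and for arbitrary training algorithms, $K\ge3$ agents with $n$ local points in total match the best agent up to $O(\log(K)/n)$ plus a covariate-shift term. Both terms are minimax optimal. We also determine when the absence of validation data is costly. For fixed $K$ and no shift, the minimax regret against mixtures of $s$ models has order $1/n$ if $s<K/2$, and order $1/\sqrt n$ otherwise.

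## 1 Introduction

Organizations that cannot pool their data can often still query one another's models. To combine the answers they need to know which models are reliable near the input at hand. The only labels available for deciding this may be the ones on which the models were trained.

Mendler-Dünner et al. (2021) proposed a decentralized solution based on the consensus model of DeGroot (1974). Every agent scores all models on its training points near the test point, and the agents then average their predictions repeatedly according to these scores. Their analysis is asymptotic and assumes that the models converge uniformly, which rules out memorization of noisy labels. Their optimality theorem also needs unbiased, uncorrelated residuals, although all residuals contain the same label noise. In this work we ask what collective prediction can achieve without these conditions.

### 1.1 Our work

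We keep the DeGroot iteration and change the trust scores. Some change is necessary, because inverse-MSE weighting can have constant regret (Proposition 2.1). Our scores compare two models only on the data of third parties, and they add a small bonus for disagreement.

Our main result, Theorem 3.2, is a finite-sample oracle inequality for this consensus. The models may be biased, correlated and discontinuous, and they may interpolate their training data. The labels need only a bounded conditional second moment. With three or more agents, the rate against the best agent is the optimal rate for a fresh validation set as large as all the local samples together. The proof uses the consensus in an essential way: risk differences cancel under the stationary distribution, and the gain from averaging pays for the bonus.

Under the hypotheses of the original convergence theorem, the same mechanism reaches the best weighted average at the test point (Theorem 3.3). A matrix-weighted pooling rule competes with all weighted averages in finite samples (Theorem 3.4).

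Finally, we prove lower bounds that apply even to centralized procedures (Theorem 4.1). They show that fast rates against mixtures of $s$ models are possible exactly when $2s<K$. In particular, three agents are necessary for a fast rate against the best single agent.

### 1.2 Related work

Aggregation with an independent validation sample is well understood. Tsybakov (2003) identified the minimax rates. Deviation-optimal procedures were given by Audibert (2007), Lecué and Mendelson (2009), and Lecué and Rigollet (2014). We borrow from them the idea that the variance of a mixture can offset estimation error. Mendelson (2017) and Mourtada et al. (2021) treat heavy tails, and Gao et al. (2026) prove asymptotic optimality of input-dependent weights. In all these results the models are independent of the validation data. Guarantees without sample splitting are known for structured families such as affine estimators (Bellec, 2018).

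The closest statistical setting is multi-study stacking. Ren et al. (2020) allow the studies to have different regression functions, and they compare stacking with an oracle built from the large-sample limits of the models. They also observe that, with three or more studies, the product of two models can be estimated without bias on the remaining studies. Our third-party comparisons use the same observation. We know of no earlier minimax rates for this setting with arbitrary training algorithms.

DeGroot updates have since been used for collaborative training (Fan et al., 2023) and for classification over networks (Hu et al., 2026). Stationary distributions of chains built from pairwise quantities appear in ranking (Negahban et al., 2017) and in swap-regret minimization (Blum and Mansour, 2007). We also use the robust mean estimator of Catoni (2012) and Maurey's sampling argument.

## 2 Preliminaries

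There are $K\ge2$ agents. They share one conditional law of $Y$ given $X$, with mean $\mu(X)$. Agent $i$ has a model $f_i$ and a set $S_i$ of $N$ of its training points near the test point $x'$. Put $n=KN$.

Accuracy is measured under a target distribution $Q$, such as the uniform distribution on a ball around $x'$. Norms and inner products are those of $L^2(Q)$. The risk of a function $g$ is $R(g)=\mathbb E(Y-g(X))^2$, for a new observation with $X\sim Q$. Write $f_w=\sum_k w_kf_k$, and let $\Sigma_s$ be the set of probability vectors on $[K]$ with at most $s$ nonzero entries. The regret of a predictor $p$ is
$$\mathrm{Reg}_s(p)=\Big(R(p)-\min_{w\in\Sigma_s}R(f_w)\Big)_+ .$$
Our finite-sample results use the following assumptions.

- **(A1)** The pairs $(S_i,f_i)$ are independent across agents. Each $S_i$ consists of $N$ i.i.d. points with covariate law $Q_i$.
- **(A2)** For all $x$, $|f_i(x)|\le1$ and $\mathbb E[Y^2\mid X=x]\le1$.
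- **(A3)** Each $Q_i$ has a density $q_i\le2$ with respect to $Q$, and $\|q_i-1\|^2\le\gamma$, where $\gamma\in[0,1]$.

Nothing restricts how $f_i$ depends on $S_i$. Assumption (A3) implies $\mathrm{Hel}^2(Q_i,Q)\le\gamma$, where $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

For example, let $Q$ be uniform on a ball of radius $r$, and let $S_i$ be the first $N$ training points of agent $i$ in that ball. For independently trained agents with i.i.d. data, (A1) holds conditionally on which points fall in the ball. If the covariate densities are positive and Lipschitz near $x'$, then (A3) holds for small $r$ with $\gamma=O(r^2)$.

### 2.1 The DeGroot consensus model

Let $T=(\tau_{ab})$ be a stochastic matrix with positive entries, where $\tau_{ab}$ is the trust of participant $a$ in participant $b$. Beliefs evolve by
$$p_a^{(t+1)}=\sum_b\tau_{ab}\,p_b^{(t)}.\tag{1}$$
All beliefs converge to $p^*=\sum_a\pi_ap_a^{(0)}$, where $\pi$ is the unique distribution with $\pi T=\pi$.

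### 2.2 Inverse-MSE weighting

Mendler-Dünner et al. (2021) work under the following hypotheses, which we call **(H)**. The number $K$ is fixed. The agents hold independent i.i.d. datasets, each an asymptotically positive fraction of a total size $\nu\to\infty$. The covariate laws are continuous and their common support contains a ball around $x'$. Each $f_k$ converges uniformly on compact sets to a continuous $f_k^*$. The first four conditional moments of $Y$ are continuous near $x'$. The set $S_i$ consists of the $N=\lceil\nu^c\rceil$ nearest neighbors of $x'$, with $0<c<1$.

Their Theorem 3.5 gives limiting weights proportional to $1/\mathrm{MSE}_k^*$, where $\mathrm{MSE}_k^*=\mathbb E[(Y-f_k^*(x'))^2\mid X=x']$. Their Theorem 3.6 gives optimality of these weights on shrinking balls, provided the residuals $Y-f_k^*(X)$ are centered and uncorrelated for $X$ uniform on the ball. That condition is degenerate, and the conclusion fails without it.

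**Proposition 2.1 (Limits of inverse-MSE weighting).** *Assume (H). If the residuals are centered and uncorrelated along a sequence of radii tending to zero, then $\mathrm{MSE}_k^*=0$ for every $k$. Moreover, there is an instance satisfying (H) and (A2) on which the inverse-MSE weights have $\mathrm{Reg}_1=\big(\frac{K-1}{K+1}\big)^2\ge\frac19$.*

All proofs are in Appendix A.

## 3 DeGroot aggregation with refereed trust

We first define the trust scores and show what a consensus guarantees when they are accurate. We then give finite-sample and large-sample results.

### 3.1 Third-party validation and trust scores

Fix in advance a set $\mathcal W\subset\Sigma_K$ of $M$ weight vectors, which we call *coalitions*. The basic choice is $\mathcal W=\Sigma_1$, for which the coalitions are the agents themselves.

The *referees* of $a,b\in\mathcal W$ are $I_{ab}=\{i:a_i=b_i=0\}$. If this set is empty, we take $I_{ab}=[K]$. Define
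$$Z_{ab}(x,y)=(y-f_a(x))^2-(y-f_b(x))^2+\tfrac18\big(f_a(x)-f_b(x)\big)^2 .$$
This is the improvement of $b$ over $a$, plus the bonus for disagreement. With Catoni's function $\psi(t)=\mathrm{sign}(t)\log(1+|t|+t^2/2)$, set
$$A_{ab}=\frac1{\alpha N|I_{ab}|}\sum_{i\in I_{ab}}\sum_{(x,y)\in S_i}\psi\big(\alpha Z_{ab}(x,y)\big),\tag{2}$$
$$\tau_{ab}=\frac{\exp(\eta A_{ab})}{\sum_{b'}\exp(\eta A_{ab'})}.\tag{3}$$
Unless stated otherwise, $\alpha=1/256$ and $\eta=n$.

### 3.2 The algorithm and its basic property

> **Algorithm 1: Refereed DeGroot aggregation**
> 1. Each agent $i$ queries the models on $S_i$ and reports its inner sums in (2).
> 2. Form the trust scores (3).
> 3. Run (1) from $p_a^{(0)}=f_a(x')$ and return the consensus $p^*(x')$.

The model queries are the same as in the original algorithm, and agents exchange sums rather than individual labels or parameters. We write $p^*=\sum_a\pi_af_a$ for the resulting predictor, and
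$$\Delta_{ab}=R(f_a)-R(f_b),\qquad d_{ab}=\|f_a-f_b\|^2 .$$
Different pairs have different referees, so the comparisons need not be consistent with any ranking of the models. The next statement shows that this is harmless.

**Proposition 3.1 (Pairwise accuracy suffices).** *Let $A$ be any matrix such that*
$$\big|A_{ab}-\Delta_{ab}-\tfrac18d_{ab}\big|\le\tfrac18d_{ab}+\omega\qquad\text{for all }a,b\in\mathcal W.\tag{4}$$
*Then, for every $\eta>0$, the consensus under (3) satisfies*
$$R(p^*)\le\min_{a\in\mathcal W}R(f_a)+2\omega+\frac{\log M}{\eta}.$$
*Under (A2), the average of the first $J$ beliefs of any coalition satisfies the same bound with $6/J$ added.*

Thus $n$ rounds of pooling are enough for the rates below, however slowly the chain mixes.

### 3.3 Optimality in finite samples and in the limit

**Theorem 3.2 (DeGroot is optimal for arbitrary agents).** *Assume (A1), (A2), and $\mathrm{Hel}^2(Q_i,Q)\le\gamma$ for all $i$. Let $\mathcal W\subset\Sigma_s$ with $2s<K$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
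$$R(p^*)\le\min_{a\in\mathcal W}R(f_a)+513\,\frac{\log(2M^2/\delta)}{(K-2s)N}+530\,\gamma .$$
*In particular, for $K\ge3$ and $\mathcal W=\Sigma_1$, the regret against the best agent is $O(\log(K/\delta)/n+\gamma)$.*

The algorithm needs no knowledge of $Q$, $\gamma$ or $\delta$, and the covariate laws need not have the same support. Theorem 4.1(a) gives the matching lower bound.

For a direct comparison with the earlier theorems, we return to their hypotheses.

**Theorem 3.3 (DeGroot converges to the best weighted average).** *Assume (H), with any $K\ge2$. Let $\mathcal W$ consist of the vectors in $\Sigma_2$ whose entries are multiples of $1/N$. Run Algorithm 1 with any sequence $\alpha\to0$, or with $\alpha=1/256$ if (A2) holds. Then $p^*(x')$ converges in probability to a constant $p_\infty$ with*
$$\mathbb E[(Y-p_\infty)^2\mid X=x']=\min_{w\in\Sigma_K}\mathbb E\Big[\Big(Y-\sum_kw_kf_k^*(x')\Big)^2\,\Big|\,X=x'\Big].$$

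The limit is therefore never worse than inverse-MSE weighting, and it is strictly better whenever the two predictions differ. Under (H), a clipped nearest-neighbor regression would reach this limit too. The guarantee of Theorem 3.2, by contrast, needs no regularity of $\mu$ or of the models.

### 3.4 Competing with all weights in finite samples

A mixture of all $K$ models has no independent referee. For this case we use a matrix-weighted pooling rule. It assumes that the inner products $\langle f_j,f_k\rangle$ are known; these depend only on $Q$ and on model queries.

Let $\mathcal H\subset L^2(Q)$ be the span of all the models. Let $\mathcal H_i$ be the span of $\{f_j:j\ne i\}$, and let $\Pi_i$ be the orthogonal projection onto it. Agent $i$ reports the element $\hat\mu_i\in\mathcal H_i$ defined by
$$\langle\hat\mu_i,f_j\rangle=\frac1N\sum_{(x,y)\in S_i}y\,f_j(x),\qquad j\ne i .$$
Starting from $g=0$, the agents iterate
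$$g\leftarrow\frac1K\sum_i\big(g-\Pi_ig+\hat\mu_i\big).$$
In each round, every agent replaces the part of the common belief that it can validate, and the results are averaged. The operator $B=\frac1K\sum_i\Pi_i$ satisfies $0\prec B\preceq I$ on $\mathcal H$. Hence the iteration converges to the solution $\hat\mu\in\mathcal H$ of $B\hat\mu=\frac1K\sum_i\hat\mu_i$. The final weights $\hat w$ minimize $\|f_w-\hat\mu\|$ over $\Sigma_K$.

**Theorem 3.4 (Pooling finds nearly optimal weights).** *Assume (A1)–(A3), and put $\varepsilon^2=1/N+\gamma$. For every $K\ge2$,*
$$\mathbb E\,\mathrm{Reg}_K(f_{\hat w})\le18\,\varepsilon^2+68\,\frac{\varepsilon}{K}.$$

## 4 The price of having no validation data

Let $Q$ be uniform on a ball, and define
$$\mathcal R_s=\inf_p\,\sup\,\mathbb E\,\mathrm{Reg}_s(p).$$
The supremum is over all instances satisfying (A1)–(A3). The infimum is over all procedures that see every $S_i$ and every function $f_i$, and that may return any predictor. Let
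$$\varphi=\begin{cases}1/N,&K\le N,\\ \sqrt{\log(eK/N)/n},&K>N.\end{cases}$$
This is the classical rate of convex aggregation with $n$ fresh validation points.

**Theorem 4.1 (Minimax rates of collective prediction).** *Let $\varepsilon^2=1/N+\gamma$.*

*(a) For $K\ge3$, up to universal constants,*
$$\mathcal R_1\asymp\frac{\log K}{n}+\gamma .$$

*(b) For $K\ge2$ and $1\le s\le K$, up to constants depending only on $K$,*
$$\mathcal R_s\asymp\begin{cases}\varepsilon^2,&2s<K,\\ \varepsilon,&2s\ge K.\end{cases}$$

*(c) For $K\ge2$ and universal constants $c,C>0$,*
$$c\Big(\varphi+\gamma+\frac1K\sqrt{\tfrac1n+\gamma}\Big)\le\mathcal R_K\le C\Big(\varphi+\gamma+\frac1K\sqrt{\tfrac1N+\gamma}\Big).$$

The two sides of (c) have the same order if $K$ is bounded, if $K\ge\sqrt N$, or if $\gamma\ge1/N$.

The slow rate in (b) comes from two complementary groups of agents whose average predictions nearly coincide. Every agent memorizes its own labels. The small difference between the two groups can then never be evaluated on a labeled point.

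## 5 Discussion

With refereed trust, a DeGroot consensus is an optimal aggregation rule, whatever the agents' training algorithms and however their errors are correlated. For a fixed number of agents, the lack of validation data changes the rate only when the benchmark mixes at least half of the models.

Some limitations remain. Outside the three regimes listed above, the bounds in Theorem 4.1(c) can differ by a factor of up to $\sqrt K$, and we have not closed this gap. The upper bound for $K>N$ uses exponentially many coalitions. We have not optimized the constants or evaluated the procedures empirically.

## A Proofs

### Proof of Proposition 2.1

Let $b_k=\mu(x')-f_k^*(x')$. As the radius tends to zero, continuity shows that the mean of residual $k$ tends to $b_k$. The mean product of residuals $j$ and $k$ tends to $\mathrm{Var}(Y\mid X=x')+b_jb_k$. So every $b_k$ vanishes, and so does the conditional variance. Hence $\mathrm{MSE}_k^*=0$.

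For the example, let $Y$ be a fair sign independent of $X$. Take $f_1\equiv0$ and $f_k\equiv1$ for $k\ge2$. The mean squared errors are $1,2,\dots,2$, so the weighted prediction is $(K-1)/(K+1)$. Its regret against $f_1$ is the square of this number. ∎

### Proof of Proposition 3.1

Let $R^*=\min_bR(f_b)$. The sum of $\eta\sum_b\tau_{ab}A_{ab}$ and the entropy of row $a$ equals $\log\sum_be^{\eta A_{ab}}$. The entropy is at most $\log M$, so
$$\sum_b\tau_{ab}A_{ab}\ge\max_bA_{ab}-\frac{\log M}\eta .$$
Condition (4) reads $\Delta_{ab}-\omega\le A_{ab}\le\Delta_{ab}+d_{ab}/4+\omega$. Therefore
$$R(f_a)-R^*\le\sum_b\tau_{ab}\big(\Delta_{ab}+\tfrac14d_{ab}\big)+2\omega+\frac{\log M}\eta .\tag{5}$$

Let $\pi$ be any distribution on $\mathcal W$. Put $\pi'=\pi T$, $p=\sum_a\pi_af_a$ and $v_a=\|f_a-p\|^2$. Using $d_{ab}\le2v_a+2v_b$, we have
$$\sum_{a,b}\pi_a\tau_{ab}\Delta_{ab}=\sum_a(\pi_a-\pi'_a)R(f_a),\qquad \frac14\sum_{a,b}\pi_a\tau_{ab}d_{ab}\le\frac12\sum_a(\pi_a+\pi'_a)v_a .$$
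Also $R(p)=\sum_a\pi_a(R(f_a)-v_a)$. Averaging (5) over $\pi$ gives
$$R(p)-R^*\le2\omega+\frac{\log M}\eta+\sum_a(\pi_a-\pi'_a)\big(R(f_a)-\tfrac12v_a\big).$$
The last sum vanishes when $\pi$ is stationary, which proves the first claim.

The average of the first $J$ beliefs of coalition $b$ corresponds to $\pi=\frac1J\sum_{t<J}e_bT^t$. In that case $\pi-\pi'=(e_b-e_bT^J)/J$. Under (A2), $R(f_a)-v_a/2\in[-2,4]$, so the last sum is at most $6/J$. ∎

### Proof of Theorem 3.2

Fix $a,b$ and condition on $(S_j,f_j)$ for all $j\notin I_{ab}$. The functions $f_a,f_b$ are now fixed. By (A1), the referees' points remain independent with unchanged laws, and there are at least $m=(K-2s)N$ of them.

Let $\bar Q$ be the average of the referees' covariate laws, and let $\bar{\mathbb E}$ denote expectation with $X\sim\bar Q$. By convexity, $\mathrm{Hel}^2(\bar Q,Q)\le\gamma$. Put $g=f_b-f_a$, $d=d_{ab}$ and $\bar d=\int g^2d\bar Q$. Since
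$$Z_{ab}=g\,\big(2y-\tfrac98f_a-\tfrac78f_b\big),$$
assumption (A2) gives
$$\mathbb E[Z_{ab}^2\mid X]\le16\,g(X)^2.\tag{6}$$

*Sampling error.* We have $e^{\pm\psi(t)}\le1\pm t+t^2/2$ for all real $t$, because $(1+t+t^2/2)(1-t+t^2/2)\ge1$. So each referee point satisfies
$$\mathbb Ee^{\pm\psi(\alpha Z_{ab})}\le\exp\big(\pm\alpha\mathbb EZ_{ab}+\tfrac12\alpha^2\mathbb EZ_{ab}^2\big).$$
Multiply over the points and apply Markov's inequality and (6). With probability at least $1-2e^{-t}$,
$$|A_{ab}-\bar{\mathbb E}Z_{ab}|\le8\alpha\bar d+\frac t{\alpha m}=\frac{\bar d}{32}+\frac{256\,t}{m}.$$

*Covariate shift.* Since $|g|\le2$, the triangle inequality gives $\sqrt{\bar d}\le\sqrt d+2\sqrt\gamma$. Thus $\bar d/32\le d/16+\gamma/4$.

The function $z(x)=\mathbb E[Z_{ab}\mid X=x]$ satisfies $|z|\le4|g|$ and $\int z\,dQ=\Delta_{ab}+d/8$. Write $d\bar Q-dQ=(\sqrt{d\bar Q}+\sqrt{dQ})(\sqrt{d\bar Q}-\sqrt{dQ})$. Cauchy–Schwarz gives
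$$\Big|\int z\,d(\bar Q-Q)\Big|\le4\big(\sqrt{\bar d}+\sqrt d\big)\sqrt\gamma\le8\sqrt{d\gamma}+8\gamma\le\frac d{16}+264\gamma .$$

*Conclusion.* These bounds give (4) for the pair $a,b$ with $\omega=265\gamma+256t/m$. Take $t=\log(2M^2/\delta)$ and a union bound over pairs. Proposition 3.1 finishes the proof, since $(\log M)/n\le t/m$. ∎

### Proof of Theorem 3.3

We apply Proposition 3.1 with $Q$ the point mass at $x'$.

Every ball around $x'$ has positive probability for each agent, and $N/\nu\to0$. So the largest distance from $x'$ to a point of $\bigcup_iS_i$ tends to zero in probability. It follows that $f_k(x)-f_k(x')=o_P(1)$ uniformly over these points, while $f_k(x')\to f_k^*(x')$.

Given the covariates, the labels are independent, with bounded fourth moments near $x'$. By Chebyshev's inequality, the averages of $y$ and $y^2$ over each $S_i$ converge in probability to the corresponding conditional moments at $x'$.

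Both $Z_{ab}$ and $Z_{ab}^2$ are polynomials of degree at most two in $y$. Their coefficients are fixed polynomials in $f_a(x)$ and $f_b(x)$. Hence, uniformly in $a$, $b$ and $i$, their averages over $S_i$ are within $o_P(1)$ of their expectations for a new label at $x'$. This step does not require the models to be independent of $S_i$.

Since $|\psi(t)-t|\le t^2/2$, we obtain, uniformly in $a$ and $b$,
$$\big|A_{ab}-\Delta_{ab}-\tfrac18d_{ab}\big|\le\tfrac\alpha2\,\mathbb E[Z_{ab}^2\mid X=x']+o_P(1).$$
The first term on the right is $o_P(1)$ if $\alpha\to0$. Under (A2) with $\alpha=1/256$, it is at most $d_{ab}/32$ by (6). In both cases (4) holds with $\omega=o_P(1)$.

As $M\le K^2(N+1)$, Proposition 3.1 gives
$$(p^*(x')-\mu(x'))^2\le\min_{a\in\mathcal W}(f_a(x')-\mu(x'))^2+o_P(1).$$
Let $\mathcal I=[\min_kf_k^*(x'),\max_kf_k^*(x')]$, which is the set of all weighted averages of the limits. The values $f_a(x')$ become dense in $\mathcal I$, and $p^*(x')$ is within $o_P(1)$ of $\mathcal I$. Therefore $p^*(x')$ converges in probability to the point of $\mathcal I$ nearest to $\mu(x')$. ∎

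### Proof of Theorem 3.4

Let $h$ be $\hat\mu$ minus the projection of $\mu$ onto $\mathcal H$, and put
$$\beta^2=\langle h,Bh\rangle=\frac1K\sum_i\|\Pi_ih\|^2 .$$
Steps 1 and 2 show that
$$\mathbb E\beta^2\le9\varepsilon^2,\tag{7}$$
and Step 3 bounds the regret in terms of $\beta$.

*Step 1: the agents' errors are nearly orthogonal.* Let $\mathcal F_{-i}$ be generated by $(S_j,f_j)_{j\ne i}$. For a linear combination $g$ of $\{f_j:j\ne i\}$, define
$$\xi_i(g)=\frac1N\sum_{(x,y)\in S_i}y\,g(x)-\langle\mu q_i,g\rangle .$$
If $g$ is $\mathcal F_{-i}$-measurable, then
$$\mathbb E[\xi_i(g)\mid\mathcal F_{-i}]=0,\qquad\mathbb E[\xi_i(g)^2\mid\mathcal F_{-i}]\le2\|g\|^2/N.\tag{8}$$
Apply (8) to a basis of the combinations with norm zero. This shows that $\xi_i$ is almost surely a well-defined linear functional on $\mathcal H_i$, so $\hat\mu_i$ exists. Let $z_i\in\mathcal H_i$ represent $\xi_i$. Then $\hat\mu_i=z_i+\Pi_i(\mu q_i)$. Applying (8) to a Gram–Schmidt basis gives $\mathbb E\|z_i\|^2\le2(K-1)/N$.

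For $j\ne i$, let $\mathcal H_{ij}$ be the span of $\{f_k:k\ne i,j\}$. Let $z_{ij}$ be the projection of $z_i$ onto $\mathcal H_{ij}$, and let $\zeta_{ij}=z_i-z_{ij}$. The space $\mathcal H_i\ominus\mathcal H_{ij}$ is $\mathcal F_{-i}$-measurable and has dimension at most one. Hence $\mathbb E\|\zeta_{ij}\|^2\le2/N$.

Since $\zeta_{ij}\perp z_{ji}$,
$$\langle z_i,z_j\rangle=\xi_j(z_{ij})+\langle\zeta_{ij},\zeta_{ji}\rangle .$$
The element $z_{ij}$ depends only on $S_i$ and $(f_k)_{k\ne i,j}$, so it is $\mathcal F_{-j}$-measurable. By (8), the first term has mean zero. Thus $\mathbb E\langle z_i,z_j\rangle\le2/N$. With $\bar z=\frac1K\sum_iz_i$ and $\Xi=K^{-2}\sum_{i\ne j}\|\zeta_{ij}\|^2$, we conclude that
$$\mathbb E\|\bar z\|^2\le4/N,\qquad\mathbb E\,\Xi\le2/N .$$

*Step 2: bounding $\beta$.* We have $Bh=\bar z+\frac1K\sum_i\Pi_i(\mu(q_i-1))$ and $|\mu|\le1$. Taking the inner product with $h$ gives
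$$\beta^2\le\langle h,\bar z\rangle+\beta\sqrt\gamma .$$
Now $\langle h,z_i\rangle=\langle\Pi_ih,z_i\rangle$, and $\Pi_ih-\Pi_jh$ is orthogonal to $\mathcal H_{ij}$. Therefore
$$\langle h,\bar z\rangle=\langle Bh,\bar z\rangle+\frac1{K^2}\sum_{i\ne j}\langle\Pi_ih-\Pi_jh,\zeta_{ij}\rangle .$$
Since $K^{-2}\sum_{i,j}\|\Pi_ih-\Pi_jh\|^2=2(\beta^2-\|Bh\|^2)$, Cauchy–Schwarz yields
$$\langle h,\bar z\rangle\le\|Bh\|\,\|\bar z\|+\sqrt{\beta^2-\|Bh\|^2}\,\sqrt{2\Xi}\le\beta\sqrt{\|\bar z\|^2+2\Xi}.$$
So $\beta\le\sqrt{\|\bar z\|^2+2\Xi}+\sqrt\gamma$. This gives $(\mathbb E\beta^2)^{1/2}\le\sqrt{8/N}+\sqrt\gamma\le3\varepsilon$, which is (7).

*Step 3: the regret.* Let $w^\circ$ minimize $R(f_w)$ over $\Sigma_K$, and put $v=\hat w-w^\circ$. Optimality of $\hat w$ gives $\langle f_{\hat w}-\hat\mu,f_v\rangle\le0$. Hence
$$\mathrm{Reg}_K(f_{\hat w})=2\langle f_{\hat w}-\mu,f_v\rangle-\|f_v\|^2\le2\langle h,f_v\rangle-\|f_v\|^2 .$$
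If $\beta=0$, then $h=0$ and the regret is zero. Otherwise, since $\sum_i|v_i|\le2$, the average over $i$ of $\|\Pi_ih\|^2/\beta^2+K|v_i|/2$ is at most $2$. So some $i$ has both $\|\Pi_ih\|\le\sqrt2\beta$ and $|v_i|\le4/K$. Also, some $j\ne i$ has $\|\Pi_jh\|^2\le K\beta^2/(K-1)\le2\beta^2$.

Because $f_v-v_if_i\in\mathcal H_i$, $f_i\in\mathcal H_j$ and $\|f_i\|\le1$,
$$\langle h,f_v\rangle=\langle\Pi_ih,f_v-v_if_i\rangle+v_i\langle\Pi_jh,f_i\rangle\le\sqrt2\,\beta\,\big(\|f_v\|+8/K\big).$$
Maximizing over $\|f_v\|$ bounds the regret by $2\beta^2+16\sqrt2\,\beta/K$. Take expectations and use (7). ∎

### A two-point lemma for memorizing agents

Put $\kappa=\max\{1/(4n),\gamma/16\}$, so that $(1/n+\gamma)/20\le\kappa\le1/8$.

**Lemma A.1.** *For $\theta=\pm1$, let $\Lambda_\theta$ be a law of $(F,Y)\in[-1,1]^K\times\{-1,1\}$, and suppose that $F$ has the same law under both. Let $m_\theta(F)=\mathbb E_\theta[Y\mid F]$, and let $\Lambda_{\theta,i}$ be the law of $(F_{-i},Y)$, where $F_{-i}$ omits coordinate $i$. Suppose that $\mathrm{Hel}^2(\Lambda_{+,i},\Lambda_{-,i})\le\kappa$ for all $i$. Then, for any $w^\pm\in\Sigma_s$, we have $\mathcal R_s\ge\rho/2$, where*
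$$\rho=\frac14\mathbb E(m_+-m_-)^2-\frac12\sum_\theta\mathbb E\big(m_\theta-w^\theta\!\cdot F\big)^2 .$$

*Proof.* Assume $\rho>0$. Clipping a predictor to $[-1,1]$ does not increase its risk, so we may assume that all regrets lie in $[0,4]$.

*A random instance.* Fix $\theta$. Cut the ball into $L$ cells of equal mass, and give each cell $c$ an independent mark $(F^c,Y^c)\sim\Lambda_\theta$. The label throughout cell $c$ is $Y^c$. The model of agent $i$ equals $Y^c$ on cells containing a point of $S_i$, and $F_i^c$ on all other cells.

The density $q_i$ equals $r_i(F^c_{-i},Y^c)/\bar r_i$ on cell $c$, where $\bar r_i$ is the average of the numerator over cells. (If $\bar r_i=0$, take $q_i=1$.) There are two cases.

1. If $\kappa=1/(4n)$, take $r_i\equiv1$.
2. Otherwise, take $r_i=d(\Lambda_{+,i}\wedge\Lambda_{-,i})/d\Lambda_{\theta,i}\in[0,1]$, where $\wedge$ is the minimum of measures.

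Given the marks, (A1) and (A2) hold, and so does (A3) in case 1. In case 2, total variation is at most Hellinger distance, so $\mathbb E_\theta r_i\ge1-\sqrt\kappa\ge3/4$. Also
$$\mathrm{Var}_\theta(r_i)\le\mathbb E_\theta(1-r_i)^2\le4\,\mathbb E_\theta(1-\sqrt{r_i})^2\le4\kappa=\gamma/4 .$$
As $L\to\infty$, we have $\bar r_i\to\mathbb E_\theta r_i$, and $\|q_i-1\|^2$ tends to a limit of at most $4\gamma/9$. So (A3) holds with probability tending to one.

*An idealized experiment.* Draw the $n$ covariates from $Q$, conditioned to lie in distinct cells. Then draw independent marks, with law $\Lambda_\theta$ on empty cells and law $r_i\Lambda_\theta/\mathbb E_\theta r_i$ on the cells of agent $i$.

To compare the two experiments, take densities with respect to i.i.d. marks and independent uniform covariates. When all $\bar r_i>0$, the true density is the product of the factors $r_i/\bar r_i$ over the sample points. The idealized density has $\mathbb E_\theta r_i$ in place of $\bar r_i$, and the extra factor $\mathbf 1\{\text{distinct}\}/\mathbb P(\text{distinct})$. Their difference tends to zero in probability, and the idealized density is bounded uniformly in large $L$. So the total variation distance tends to zero, and we may use the idealized experiment at a cost of $o(1)$.

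*The testing bound.* Let $O$ consist of the covariates, $F^c$ on the empty cells, $(F^c_{-i},Y^c)$ on the cells of each agent $i$, and any internal randomness of the procedure. The output $p$ is a function of $O$. Let $P_\theta$ be the law of $O$. In case 1, $\mathrm{Hel}^2(P_+,P_-)\le n\kappa=1/4$. In case 2, $P_+=P_-$. In both cases $P_+\wedge P_-$ has mass at least $1/2$.

Given $O$, the label of an empty cell has mean $m_\theta(F^c)$. Hence
$$\mathbb E_\theta[R(p)-R(f_{w^\theta})\mid O]\ge G_\theta:=\int_{\text{empty cells}}\Big[(p-m_\theta)^2-(w^\theta\!\cdot F-m_\theta)^2\Big]dQ-\frac{4n}L .$$
We have $(p-m_+)^2+(p-m_-)^2\ge\frac12(m_+-m_-)^2$. By the law of large numbers, $G_++G_-\ge2\rho-o_P(1)$. Therefore
$$\sum_\theta\mathbb E_\theta\,\mathrm{Reg}_s(p)\ge\int\max\{G_++G_-,0\}\;d(P_+\wedge P_-)\ge\rho-o(1).$$
Marks that violate (A3) contribute $o(1)$. So some admissible instance has expected regret at least $\rho/2-o(1)$. Let $L\to\infty$. ∎

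### Proof of Theorem 4.1

Note that $\mathcal R_s$ is nondecreasing in $s$.

*The classical lower bounds.* We use the following result of Tsybakov (2003). Consider $n$ i.i.d. observations with uniform design on $[0,1]$, noise $\mathcal N(0,1/4)$, and a regression function bounded by $1/2$. For $2\le k\le n$, there are dictionaries of $k$ fixed functions bounded by $1/2$ for which every estimator has worst-case expected excess risk at least:

- $c\log(k)/n$ against the best function;
- $ck/n$ against the convex hull of the dictionary and zero, if $k\le\sqrt n$;
- $c\sqrt{\log(1+k/\sqrt n)/n}$ against that hull, if $k>\sqrt n$.

Transferred to the ball by a measure isomorphism, these instances satisfy (A1)–(A3). Take $k=K$ in the first bound. In the other two, take $k=K-1$ and add the zero model; for $K=2$ the first bound already suffices. This gives
$$\mathcal R_1\ge c\log(K)/n,\qquad\mathcal R_K\ge c\,\varphi .\tag{9}$$

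*The cost of covariate shift.* In Lemma A.1, take the constant vector $F=(b,-b,0,\dots,0)$ and $m_\theta=\theta b$, with $b^2=\kappa/2$. Let $w^+=e_1$ and $w^-=e_2$. The squared Hellinger distance is $2(1-\sqrt{1-b^2})\le\kappa$, and $\rho=b^2$. Thus
$$\mathcal R_1\ge\gamma/64 .\tag{10}$$

*The cost of data reuse.* Suppose that $2s\ge K$. Split $[K]$ into groups $J_+$ and $J_-$ of sizes $k_+=\lceil K/2\rceil$ and $k_-=\lfloor K/2\rfloor$. Let $w^\pm\in\Sigma_s$ be uniform on $J_\pm$. Put $c_j=1$ on $J_+$ and $c_j=-k_-/k_+$ on $J_-$. Let $\lambda=\sqrt\kappa/(13K)$.

Let $V_1,\dots,V_K$ be i.i.d. with density $\phi(t)=4\cos^2(2\pi t)$ on $[-\frac14,\frac14]$, and let $\sigma$ be an independent fair sign. Define
$$U_j=V_j-\frac1K\sum_kV_k,\qquad W=\frac1{k_+}\sum_{j\in J_+}U_j,\qquad F_j=c_j(U_j+\theta\lambda\sigma).$$
Given $(V,\sigma)$, let $Y$ be a sign with mean $m=W+\sigma/4\in[-\frac34,\frac34]$. Note that $|F_j|\le1$.

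Put $\sigma^*=\theta\sigma$. Since $\sum_jU_j=0$, the vector $F$ is a one-to-one function of $(U,\sigma^*)$, and its law does not depend on $\theta$. Moreover,
$$m_\theta=W+\tfrac14\theta\sigma^*,\qquad w^+\!\cdot F=W+\lambda\sigma^*,\qquad w^-\!\cdot F=W-\tfrac{k_-}{k_+}\lambda\sigma^* .$$
As $k_-/k_+\ge1/2$ and $\lambda\le1/4$, we get $\rho\ge\frac1{16}-(\frac14-\frac\lambda2)^2\ge\lambda/8$.

It remains to check the Hellinger condition. Fix $i$, and let $\tilde V=V-\theta K\lambda\sigma e_i$. For $j\ne i$,
$$F_j=c_j\Big(\tilde V_j-\frac1K\sum_k\tilde V_k\Big).$$
So $(F_{-i},Y)$ is a function of $(\tilde V,\sigma,Y)$ that does not depend on $\theta$.

Let $g$ be the joint density of $(V,\sigma,Y)$, extended by zero. Its square root is Lipschitz in $v_i$. Integrating over $v$ and summing over $\sigma$ and $y$,
$$\int(\partial_i\sqrt g)^2=\int\big((\sqrt\phi)'\big)^2+\mathbb E\frac{(\partial_iW)^2}{4(1-m^2)}\le4\pi^2+\frac47<41,$$
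where we used $|\partial_iW|\le1$. For each $(\sigma,y)$, the two densities of $(\tilde V,\sigma,Y)$ differ by a translation of length $2K\lambda$ in coordinate $i$. Hence
$$\mathrm{Hel}^2(\Lambda_{+,i},\Lambda_{-,i})\le41\,(2K\lambda)^2\le\kappa .$$
Lemma A.1 now gives
$$\mathcal R_s\ge\frac{\lambda}{16}\ge\frac cK\sqrt{\frac1n+\gamma}\qquad\text{for }2s\ge K.\tag{11}$$
Inequalities (9)–(11) imply all the lower bounds in the theorem.

*Upper bound in (a).* Integrate the tail bound of Theorem 3.2 with $\mathcal W=\Sigma_1$, using $(K-2)N\ge n/3$.

For the other upper bounds we use Maurey's argument. The average of $\ell$ models drawn independently from $w$ has expected risk at most $R(f_w)+1/\ell$. Hence restricting $\Sigma_s$ to vectors whose entries are multiples of $1/\ell$ increases the minimal risk by at most $1/\ell$.

*Upper bounds in (b).* For $2s\ge K$, use Theorem 3.4 and $\varepsilon\le\sqrt2$.

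For $2s<K$, let $\mathcal W$ be the $1/\ell$-grid in $\Sigma_s$, and use (3) with
$$A_{ab}=\|f_a-\hat\mu\|^2-\|f_b-\hat\mu\|^2+d_{ab}/8 .$$
Each pair $a,b$ omits some agent $i$, so $f_b-f_a\in\mathcal H_i$. With $h$ and $\beta$ as in the proof of Theorem 3.4,
$$\big|A_{ab}-\Delta_{ab}-\tfrac18d_{ab}\big|=2\,|\langle\Pi_ih,f_b-f_a\rangle|\le2\beta\sqrt{Kd_{ab}}\le\tfrac18d_{ab}+8K\beta^2 .$$
Apply Proposition 3.1 and (7), and let $\eta\to\infty$ and then $\ell\to\infty$. This gives $\mathcal R_s\le144K\varepsilon^2$.

*Upper bound in (c).* Theorem 3.4 covers $K\le N$ and $K=2$. Suppose that $K>N$ and $K\ge3$. Put $D=\log(eK/N)$, so that $1\le D\le K/N$. Then $u=1/\varphi=\sqrt{n/D}$ lies in $[1,K]$. Let $s=\max\{1,\lfloor u/3\rfloor\}$, which satisfies $u/6\le s\le u$ and $s\le K/3$.

Let $\mathcal W$ be the $1/s$-grid in $\Sigma_K$. It is contained in $\Sigma_s$, and
$$M=\binom{K+s-1}{s}\le(2eK/s)^s .$$
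Since $K/s\le6\sqrt{DK/N}\le6K/N$, we have $\log M\le4sD$. Theorem 3.2 and Maurey's argument give
$$\mathcal R_K\le\frac1s+C\Big(\frac{sD}n+\gamma\Big)\le C'(\varphi+\gamma).\qquad∎$$
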